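# A Critical Angle for Rescue Craft Allocation Along a Coast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mucke, Renneke, Seesemann and Engelhardt showed that the feasibility of a rescue craft allocation is NP-complete for two vessel types. Their reduction uses an arbitrary reachability relation. We strengthen their theorem to a dichotomy for Euclidean instances with stations on a coast and incidents at sea. Fix any finite set of vessel speeds. Let $\rho<1$ be the largest ratio of a slower to a faster speed, with $\rho=0$ if there is only one speed. If the direction of the coast varies by at most $\arccos\rho$, then feasibility is decidable in polynomial time and the expected response time can be minimized to any precision. If any larger variation is allowed, both problems are strongly NP-hard. For two speeds, a coast with a single bend already gives hardness.

**Keywords:** Search and Rescue, Facility Location, Complexity Dichotomy, Dynamic Programming

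## 1. Introduction

A maritime rescue service keeps vessels of different speeds in harbours along a coast. Each incident is answered by the vessel that can arrive first. The Rescue Craft Allocation Problem (RCAP) of Mucke et al. [1] asks where the vessels should be kept, at most one per station, so that all zones can be served and the expected response time is minimal.

The main theorem of [1] says that feasibility is NP-complete with two vessel types, one incident type, one water state and no vessel-station incompatibilities. Its proof sets all distances to 1 and encodes a set system in the relation that says which vessel reaches which zone. This leaves open whether the problem is hard when reachability comes from travel times on a map.

Our contribution is to answer this for every fixed set of speeds and every bound on how much the coast may turn. The answer changes at the critical angle
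$$\beta^*=\arccos\rho,$$
where $\rho$ is the speed ratio closest to 1 from below, and $\rho=0$ for a single speed. Above $\beta^*$ we prove strong NP-hardness while keeping all the restrictions listed above. Up to and including $\beta^*$ we give a polynomial algorithm, for coasts with any number of bays and capes.

Section 2 reviews related work and Section 3 fixes the model. Section 4 proves hardness. Section 5 gives the algorithm and the dichotomy (Theorem 9). Sections 6 and 7 discuss its scope and what remains open.

## 2. Related Work

We know of no complexity results for RCAP itself beyond [1]. With one speed, its objective is that of $k$-median, which is NP-hard in the plane [2]. Efficient algorithms are known when the facilities lie on a line, both for clustering [3] and for covering by disks [4]. For sites in convex position, the tree structure of the Voronoi diagram supports dynamic programming for several covering and location problems [5, 6]. Our coasts need not be convex, and with different speeds the region served by a vessel need not be connected.

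Different speeds appear in the non-uniform $k$-center problem [7], which minimizes the largest response time. For a fixed number of speeds, Inamdar, Lochet and Panolan obtained a constant-factor approximation, and Lieskovský and Sgall an exact algorithm on unweighted graphs of bounded treewidth; see the account in [8]. Table 1 compares the settings.

| source | sites | several speeds | kind of result |
|---|---|---|---|
| Mucke et al. [1] | no geometry | yes | hardness |
| Megiddo and Supowit [2] | plane | no | hardness |
| Wang and Zhang [3] | line | no | algorithms |
| Tkachenko and Wang [6] | convex position | no | algorithms |
| Chakrabarty et al. [7] | metric space | yes | approximation, hardness |
| this work | coast | yes | dichotomy |

*Table 1: Related location problems.*

We borrow two ideas. Splitting an instance along segments inside the Voronoi cells of an unknown optimum is the approach of Marx and Pilipczuk [9], used for $k$-median in [10]. Our one-speed reduction draws on two-page book embeddings [11] and on the Delaunay realizability of outerplanar triangulations [12]. The only result we use without proof is that Vertex Cover is NP-complete, even on connected planar graphs [13].

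## 3. Model

We use the model of [1] with one incident type and one water state. As in the case study of [1], distances are measured directly, ignoring obstacles.

### 3.1. Parameters

For $0\le\beta<\pi$, a *$\beta$-coast* is the graph of a function $\varphi:\mathbb R\to\mathbb R$ with
$$|\varphi(x)-\varphi(x')|\le\tan(\beta/2)\,|x-x'|.$$
Thus any two chords, directed from left to right, form an angle of at most $\beta$.

The stations $p_1,\dots,p_m$ are distinct rational points on the coast, numbered from left to right. The zones $\zeta_1,\dots,\zeta_z$ are rational points on or above it. We put $d_{jr}=|p_j-\zeta_r|$.

There are $n$ vessel types with fixed rational speeds $v_1>\dots>v_n>0$. The input gives the amounts $a_i\ge0$ and the set $C$ of allowed type-station pairs. We set
$$\rho=\max_{i<n}\frac{v_{i+1}}{v_i}\quad(\rho=0\text{ if }n=1),\qquad \beta^*=\arccos\rho\le\frac\pi2 .$$

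Zone $r$ has a rational frequency $q_r\in[0,1]$ and a deadline $T_r$, which is rational or infinite. The reachability relation of [1] is then
$$S=\{(i,j,r):d_{jr}/v_i\le T_r\}.$$

### 3.2. Feasible Solutions

We identify a placed vessel with its type-station pair $(i,j)$. A *placement* is a set $X\subseteq C$ that uses every station at most once and type $i$ at most $a_i$ times. For any set $X$ of vessels let
$$t_r(X)=\min_{(i,j)\in X}d_{jr}/v_i,\qquad t_r(\emptyset)=\infty .$$
A placement is *feasible* if each $t_r(X)$ is finite and at most $T_r$.

### 3.3. Objective Function

RCAP asks for a feasible placement of minimum cost $\sum_r q_r t_r(X)$. Costs are sums of square roots. We therefore call RCAP *polynomially solvable* if a feasible placement within $2^{-s}$ of the optimum, when one exists, can be found in time polynomial in $s$ and the input size. With exact real arithmetic our algorithm is exact.

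Our reductions use rationals with polynomially bounded numerators and denominators, which is what we mean by *strong* hardness. They leave an inverse polynomial gap in the cost, so they do not depend on questions of precision.

## 4. Complexity

In this section we prove hardness for every $\beta>\beta^*$. All type-station pairs are allowed throughout.

**Definition 1.** Following [1], f-RCAP is the problem of deciding whether a feasible placement exists.

**Lemma 2.** *f-RCAP is in NP.*

*Proof.* A placement is a certificate. Deadlines are checked by comparing squared distances, which are rational. ∎

**Lemma 3.** *Let $n\ge2$ and $\beta>\beta^*$. On $\beta$-coasts, f-RCAP is strongly NP-hard, and so is RCAP without deadlines. This holds even if only two types are available and the coast consists of two rays bounding a convex sea.*

*Proof.* Take a Vertex Cover instance with vertices $1,\dots,N$, edges $1,\dots,L$ and bound $k$. We use two types with speed ratio $\rho$ and rescale time so that their speeds are $1$ (*fast*) and $\rho$ (*slow*). There are $L$ fast and $k$ slow vessels.

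*The coast.* Put $\lambda=1-\rho^2$ and $\kappa_0=\rho/\sqrt\lambda=\cot\beta^*$. Fix $\theta\in[\beta^*/2,\beta/2]$ with rational sine and cosine, and note that $\theta+\beta/2>\beta^*$. Let $\kappa$ be the largest multiple of $1/(DN^2)$ strictly below $\kappa_0$. For a sufficiently large constant integer $D$ we have
$$\kappa>0,\qquad \operatorname{arccot}\kappa\le\theta+\beta/2,\qquad 0<\varepsilon:=\kappa_0^2-\kappa^2\le\frac1{16N^2}.$$
The rational $\varepsilon$ has denominator $O(N^4)$. We work on the coast $y=\max(0,x/\kappa)$. A final clockwise rotation by $\theta$ turns it into a $\beta$-coast.

*The stations.* Set
$$\delta=\frac{\varepsilon}{(4L+1)(2\kappa+2)},\qquad \bar y=\frac{N+1}{\lambda},\qquad \Delta=\frac{\delta^2}{\bar y},\qquad \eta=\frac{\Delta}{4L}.$$
Vertex $j$ gets the *vertex station* $s_j=(\kappa j,j)$. Edge $e$ with ends $j<j'$ gets the *edge stations*
$$f_{ej}=(-(4e-1)\delta,0),\qquad f_{ej'}=(-(4e+1)\delta,0).$$

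*The zones.* Edge $e$ gets a *guard zone* at $(-4e\delta,0)$. For each end $j$ of $e$ it also gets a zone $\zeta_{ej}$ vertically above $f_{ej}=(-\xi,0)$. To choose its height we use the identity
$$|(-\xi,y)-s_l|^2-\rho^2y^2=\frac{(\lambda y-l)^2}{\lambda}-\varepsilon l^2+\xi^2+2\kappa l\xi. \tag{1}$$
Since $0<\xi\le\varepsilon/(2\kappa+2)$, we have $0<\xi^2+2\kappa l\xi<\varepsilon l^2\le1/16$. Hence for $l=j$ the expression (1) is negative at $y=j/\lambda$ and positive at $y=(j+\frac14)/\lambda$.

The function $g(y)=|(-\xi,y)-s_j|/\rho-y$ has the same sign as (1) and is $(1+1/\rho)$-Lipschitz. Divide the interval between these two heights into polynomially many equal steps of length at most $\eta/(1+1/\rho)$. Let $y_{ej}$ be the last grid point with $g\le0$. Then $-\eta\le g(y_{ej})\le0$, and we put $\zeta_{ej}=(-\xi,y_{ej})$.

*Travel times.* We claim the following, with $\nu=\min(2,1/\rho-1)$.

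- (a) A fast vessel at $f_{ej}$ reaches $\zeta_{ej}$ in time $y_{ej}$. A slow vessel at $s_j$ needs a time in $[y_{ej}-\eta,y_{ej}]$.
- (b) Every other vessel needs at least $y_{ej}+\Delta$, unless it is a fast vessel at a vertex station.
- (c) A fast vessel at a station of $e$ reaches the guard zone of $e$ in time $\delta$. Every other vessel needs at least $(1+\nu)\delta$.

Statement (a) holds by construction. Statement (c) holds because all other stations are at distance at least $3\delta$ from the guard zone.

For (b), write $y=y_{ej}$ and consider the excess of the squared travel time over $y^2$. For a fast vessel at another edge station it is at least $4\delta^2$. For a slow vessel at an edge station it is at least $\lambda y^2/\rho^2\ge1$. For a slow vessel at $s_l$ with $l\ne j$ we have $|\lambda y-l|\ge3/4$, so by (1) it is at least $9/16-1/16$. In each case the excess is at least $4\delta^2\ge 2y\Delta+\Delta^2$, which proves (b).

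*Equivalence.* Call a placement *good* if every edge has a fast vessel at one of its stations and every $\zeta_{ej}$ has one of the two vessels in (a).

In a good placement each edge has exactly one fast vessel. The zone above its other station therefore forces a slow vessel at the corresponding vertex station. So the slow vessels give a vertex cover of size at most $k$.

Conversely, given such a cover, put slow vessels at its vertex stations. For each edge choose an end in the cover and put a fast vessel at the edge station of the other end. This placement is good.

*Feasibility.* Give the guard zones deadline $\delta$ and give $\zeta_{ej}$ deadline $y_{ej}$. By (c), meeting the guard deadlines uses all fast vessels, one per edge. By (a) and (b), the feasible placements are then exactly the good ones.

*Optimization.* Drop the deadlines. Give each $\zeta_{ej}$ weight $1$ and each guard zone weight $\omega=(2L\bar y+1)/(\nu\delta)$. A good placement costs at most $B=\omega L\delta+\sum y_{ej}$.

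If some edge has no fast vessel, then by (c) the guard zones alone cost at least $\omega L\delta+2L\bar y+1\ge B+1$. Any other placement that is not good has no fast vessel at a vertex station. By (a) and (b) it costs at least $B+\Delta-2L\eta=B+\Delta/2$.

Dividing the weights by $\omega$ gives frequencies in $[0,1]$. All constructed numbers, and the inverse of the gap, are polynomially bounded. ∎

For one speed the critical angle is $\pi/2$, and a different construction is needed.

**Lemma 4.** *Let $n=1$ and $\beta>\pi/2$. On $\beta$-coasts, f-RCAP is strongly NP-hard, and so is RCAP without deadlines.*

*Proof.* We reduce from Vertex Cover on connected planar graphs. Vertices become stations, and each edge becomes a zone whose nearest stations are exactly its two ends. We take the speed to be 1.

*Preparing the graph.* Fix a plane embedding and a spanning tree. Subdivide every non-tree edge four times, which raises the vertex cover number by exactly two per edge. Attach the first and the last new vertex of each such edge to the tree as leaves. Number the vertices of the enlarged tree $1,\dots,N$ in order of first visit on a walk around it. We may assume that $N$ is large.

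Call tree vertex $j$ by the name $(+,j)$. If it is a new leaf, call its neighbour outside the tree $(-,j)$. Add all remaining $(-,j)$ as isolated vertices. The edges are now of three kinds:

- the tree edges, forming a set $E_+$ of pairs of indices;
- the middle edges of the subdivided paths, forming a set $E_-$ of pairs of indices;
- *rungs*, which join $(+,i)$ to $(-,i)$.

Neither $E_+$ nor $E_-$ contains pairs $\{a,b\},\{a',b'\}$ with $a<a'<b<b'$. For $E_+$ this holds because each subtree occupies an interval starting at its root. For $E_-$ it holds because the corresponding paths are disjoint arcs in the single face of the tree.

*Auxiliary points.* Put $M=N+1$ and $\eta=N^{-6}$. For $e=\{a,b\}$ let $g_e(j)=(j-a)(j-b)$, and let
$$H_\pm(j)=\sum_{e\in E_\pm}|g_e(j)|\le N^3 .$$
Represent $(\pm,j)$ by the point $\bigl(\pm j,\ (M-j)^2-\eta H_\pm(j)\bigr)$.

For every edge we construct a scale $\gamma\in\{\eta,1\}$ and a function
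$$\psi(x,y)=x^2-2sx-2ty+\text{const},\qquad |s|=O(N),\quad |t|\ge\frac1{2N},$$
such that
$$|\psi|\le\gamma\,O(N^{-2})\ \text{ at its two ends},\qquad \psi\ge\gamma\,(1-O(N^{-2}))\ \text{ at all other points}. \tag{2}$$

For the rung at $i$ take $\gamma=1$ and $\psi=x^2+\frac{i}{M-i}\,y-iM$. Its value at $(\pm,j)$ is $\frac{M}{M-i}(j-i)^2+O(N^{-2})$, which gives (2).

Now let $e=\{a,b\}\in E_+$. For every other $e'\in E_+$, the values $g_{e'}(a)$ and $g_{e'}(b)$ do not have strictly opposite signs, since $e$ and $e'$ do not cross. Choose a sign $\sigma_{e'}$ that makes both nonnegative, and write
$$P(j)=\sum_{e'\in E_+\setminus\{e\}}\sigma_{e'}g_{e'}(j)=A_2(M-j)^2+A_1j+A_0 .$$
Then $A_2=O(N)$, $A_1=O(N^2)$ and $A_0=O(N^3)$. The difference $H_+-P$ vanishes at $a$ and $b$, and at all other indices it is at least $|g_e|\ge1$. Take $\gamma=\eta$ and
$$\psi=(x-M)^2-y-\eta(A_2y+A_1x+A_0).$$
At $(+,j)$ this equals $\eta\bigl(H_+(j)-P(j)+\eta A_2H_+(j)\bigr)$, where $\eta A_2H_+(j)=O(N^{-2})$. At $(-,j)$ it is at least $4M-O(N^{-3})$. So (2) holds. Edges of $E_-$ are treated in the same way with $x$ replaced by $-x$.

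*Stations and zones.* Turn each auxiliary point $(x,y)$ into the station $(x,\eta y)$. Turn each edge into the zone $(s,t/\eta)$ given by its function $\psi$. Up to a constant depending only on the zone, their squared distance is
$$\psi(x,y)+\eta^2y^2=\psi(x,y)+O(\eta N^{-2}).$$

The abscissae of the two ends differ by at least 1. So a rational shift of $s$ by $O(\gamma N^{-2})$ makes the zone exactly equidistant from them. This changes all differences of squared distances by $O(\gamma/N)$. By (2), the squared distance to any other station is still larger by at least $\eta/2$.

*The coast.* Segments between stations are within an angle $O(N^{-4})$ of horizontal. Segments from a station to a zone are within $O(N^{-4})$ of vertical. Fix a rational $\Lambda$ with $1<\Lambda\le\tan(\beta/2)$ and apply the similarity $(x,y)\mapsto(x-y,x+y)$. For large $N$, all these segments now have slope at most $\Lambda$ in absolute value. Writing $(x_j,y_j)$ for the stations, the graph of
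$$\varphi(x)=\max_j\,\bigl(y_j-\Lambda|x-x_j|\bigr)$$
is therefore a $\beta$-coast through all stations with no zone below it.

*Equivalence.* Let $R_e$ be the distance from the zone of $e$ to its ends. All coordinates have polynomially bounded numerators and denominators, so every other station is farther away by at least some inverse polynomial $\Delta$. Provide as many vessels as the adjusted vertex cover bound allows.

With rational deadlines in $[R_e,R_e+\Delta)$, the feasible placements are exactly the vertex covers within this bound. Without deadlines and with unit frequencies, a vertex cover costs $\sum_eR_e$, and any other placement costs at least $\Delta$ more. ∎

**Theorem 5.** *For every fixed set of speeds and every $\beta>\beta^*$, f-RCAP on $\beta$-coasts is strongly NP-complete and RCAP without deadlines is strongly NP-hard. This holds with at most two available vessel types, one incident type, one water state and no incompatibilities.*

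*Proof.* Combine Lemmas 2, 3 and 4. ∎

Since Lemma 4 uses a single speed, Theorem 5 implies the hardness statement in the main theorem of [1].

## 5. Dynamic Program for RCAP

From now on let $\beta\le\beta^*$, so that $\rho\le\cos\beta$ and $\beta\le\pi/2$. We minimize the more general objective
$$\Phi(X)=\sum_r h_r(t_r(X)),$$
where each $h_r$ is finite, nonnegative and nondecreasing on the possible response times, including $\infty$. For a set $Z$ of zones, $\Phi_Z$ denotes the sum over $r\in Z$.

### 5.1. Separating the speeds

We first show that faster vessels make the slower vessels between them independent of each other.

Let $Y$ be a placement using only types $\ell,\dots,n$, and let $G$ be its vessels of type $\ell$. They cut the sequence of stations into $|G|+1$ possibly empty *gaps*. For a gap $J$, let $E_J\subseteq G$ be the at most two vessels bounding it, and let $Y_J$ be the vessels of $Y$ inside it.

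**Lemma 6.** *For every set $K$ of vessels,*
$$\Phi(K\cup Y)=\Phi(K\cup G)+\sum_J\bigl[\Phi(K\cup E_J\cup Y_J)-\Phi(K\cup E_J)\bigr]. \tag{3}$$

*Proof.* Let $g,f,s$ be distinct points of the coast with $f$ between the other two. For every point $\zeta$ we claim
$$|\zeta-s|<\cos\beta\,|\zeta-f|\quad\Longrightarrow\quad|\zeta-g|>|\zeta-f|. \tag{4}$$
Let $\alpha$ be the angle between $\zeta-f$ and $s-f$. It is acute because $|\zeta-s|<|\zeta-f|$. From $|\zeta-s|\ge|\zeta-f|\sin\alpha$ we get $\alpha<\pi/2-\beta$. The chords $s-f$ and $f-g$ form an angle of at most $\beta$. Hence $\langle\zeta-f,f-g\rangle>0$, which gives (4).

We prove (3) for each zone $r$ separately. Call $J$ *active* if $t_r(Y_J)<t_r(E_J)$. Inactive gaps contribute zero. If no gap is active, then $t_r(Y)=t_r(G)$ and we are done.

Let $J$ be active, and let $s$ be the position of a vessel attaining $t_r(Y_J)$. Its speed is at most $\rho v_\ell$. So for the position $f$ of each vessel of $E_J$,
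$$|\zeta_r-s|<\rho\,|\zeta_r-f|\le\cos\beta\,|\zeta_r-f|.$$
Any vessel of $Y\setminus(E_J\cup Y_J)$ lies beyond such an $f$. By (4) it is farther from $\zeta_r$ than $f$ is, and its speed is at most $v_\ell$. It therefore needs longer than $t_r(E_J)$.

Consequently $t_r(G)=t_r(E_J)$ and $t_r(Y)=t_r(E_J\cup Y_J)$. Also, all vessels attaining $t_r(Y)$ lie in $J$, so no other gap is active. This proves (3). ∎

### 5.2. Separating the zones

Next we split the zones among vessels of equal speed, using only polynomially many sets.

Number the zones by nonincreasing height. A *fence* is a pair $\mu=(c,w)$ of a station $c=c(\mu)$ and a zone $w$. For a zone $r>w$ define a point $\pi_r$ as follows. If $\zeta_r$ is higher than $p_c$, let $\pi_r$ be the point of the segment $p_c\zeta_w$ at the height of $\zeta_r$. Otherwise let $\pi_r=p_c$.

Put $r$ into $\mathcal L(\mu)$ if the abscissa of $\zeta_r$ is at most that of $\pi_r$, and into $\mathcal R(\mu)$ otherwise. These two sets partition $\{r:r>w\}$.

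Given a nonempty set $G$ of stations, the *owner* of a point is its nearest station in $G$, with ties going to the smallest index.

**Lemma 7.** *Let $\mu=(c,w)$, where $c$ owns $\zeta_w$. Then zones in $\mathcal L(\mu)$ have owner at most $c$, and zones in $\mathcal R(\mu)$ have owner at least $c$.*

*Proof.* Let $Q=\{(x,y):|y|\le x\}$. Any two vectors of $Q$ have nonnegative inner product, and $p_{j'}-p_j\in Q$ for $j<j'$. So $|u-p_j|^2-|u-p_{j'}|^2$ does not decrease when a vector of $Q$ is added to $u$. Hence the owner of $u$ does not decrease either.

The points owned by $c$ form a convex set containing $p_c$ and $\zeta_w$, so $c$ owns $\pi_r$. It remains to show that $\zeta_r-\pi_r\in Q\cup(-Q)$. If $\zeta_r$ is higher than $p_c$, this vector is horizontal. Otherwise write $\zeta_r-p_c=(x,y)$. Then $-|x|\le y\le0$, because $\zeta_r$ is not below the coast and $\varphi$ is 1-Lipschitz. ∎

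### 5.3. The recursion

**Lemma 8.** *A placement minimizing $\Phi$ can be found with $(m+1)^{O(n)}z^{O(1)}$ arithmetic operations and evaluations of the $h_r$.*

*Proof.* We may assume $a_i\le m$. A *subproblem* consists of a level $\ell\in\{1,\dots,n+1\}$, an interval $I$ of stations, an integer budget vector $0\le b\le a$, and a set $K$ of vessels of types below $\ell$ with at most two of each type. Its value is
$$W_\ell(K,I,b)=\min_Y\ \Phi(K\cup Y)-\Phi(K).$$
Here $Y$ ranges over placements in $I$ that use only types $i\ge\ell$, each at most $b_i$ times. Clearly $W_{n+1}=0$, and the optimum we seek is $\Phi(\emptyset)+W_1(\emptyset,\{1,\dots,m\},a)$.

Fix $\ell\le n$, $K$ and $I$, and suppose that $W_{\ell+1}$ is known. We use all fences $\mu$ with $c(\mu)\in I$ and $(\ell,c(\mu))\in C$. We add two *sentinels* $\sigma_0,\tau_0$, whose positions $c(\sigma_0),c(\tau_0)$ are the indices just before and just after $I$. Both $\mathcal R(\sigma_0)$ and $\mathcal L(\tau_0)$ consist of all zones.

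For a list of fences and sentinels, let $E(\cdot)$ be the set of vessels $(\ell,c(\mu))$ of the fences in the list. For $c(\sigma)<c(\tau)$ put $Z(\sigma,\tau)=\mathcal R(\sigma)\cap\mathcal L(\tau)$. Define $F(\sigma,\tau,b)$ as the minimum over the following options.

- **Stop.** With $J$ the interval strictly between $c(\sigma)$ and $c(\tau)$, pay
$$\Phi_{Z(\sigma,\tau)}\bigl(K\cup E(\sigma,\tau)\bigr)+W_{\ell+1}\bigl(K\cup E(\sigma,\tau),J,b\bigr).$$
- **Split.** Choose a fence $\mu$ with $c(\sigma)<c(\mu)<c(\tau)$. Choose budgets $b',b''\ge0$ whose sum is $b$ less one vessel of type $\ell$. With $Z'=Z(\sigma,\tau)\setminus(Z(\sigma,\mu)\cup Z(\mu,\tau))$, pay
$$\Phi_{Z'}\bigl(K\cup E(\sigma,\mu,\tau)\bigr)+F(\sigma,\mu,b')+F(\mu,\tau,b'').$$

We say that a zone is *charged* when it occurs in one of the $\Phi$-terms displayed here. We claim
$$F(\sigma_0,\tau_0,b)=\Phi(K)+W_\ell(K,I,b). \tag{5}$$

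*Proof of "$\ge$".* Unfold the recursion for $F$. The splits select a set $G$ of vessels of type $\ell$ at distinct stations. The stops correspond exactly to the gaps of $G$ in $I$. Together with minimizers $Y_J$ of their $W_{\ell+1}$-terms, $G$ forms a placement $Y$ within budget $b$.

Every zone is charged at least once, and each charge of $r$ is at least $h_r(t_r(K\cup G))\ge0$. The total is thus at least the right-hand side of (3), which equals $\Phi(K\cup Y)$.

*Proof of "$\le$".* Take a minimizer $Y$ with as few vessels as possible, and let $G$ be its vessels of type $\ell$. If $G=\emptyset$, stop at once. Otherwise define owners with respect to the stations of $G$. Each of them owns a zone, since otherwise its vessel could be deleted.

We choose options so that every pair $(\sigma,\tau)$ that occurs satisfies two conditions.

1. Each of $\sigma,\tau$ is a sentinel or a fence $(c,w)$ in which $c$ owns $\zeta_w$.
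2. $Z(\sigma,\tau)$ contains every zone whose owner lies strictly between $c(\sigma)$ and $c(\tau)$.

Both hold initially. By condition 1 and Lemma 7, all zones of $Z(\sigma,\tau)$ have owners in $[c(\sigma),c(\tau)]$. If no station of $G$ lies strictly between, we stop. The zones charged there are owned by members of $E(\sigma,\tau)$.

Otherwise let $w$ be the first zone whose owner $c$ lies strictly between, and split at $\mu=(c,w)$. Consider a zone whose owner is strictly between $c(\sigma)$ and $c$. It lies in $\mathcal R(\sigma)$ by condition 2, it comes after $w$, and it is not in $\mathcal R(\mu)$ by Lemma 7. So it lies in $Z(\sigma,\mu)$. The other side is symmetric, so both conditions persist. It also follows that all zones of $Z'$ are owned by members of $E(\sigma,\mu,\tau)$.

Next we show $Z(\sigma,\mu)\subseteq Z(\sigma,\tau)$. This is clear if $\tau$ is a sentinel. If $\tau=(c',w')$, then $w\in Z(\sigma,\tau)$ gives $w>w'$. Any $r\in\mathcal L(\mu)$ satisfies $r>w>w'$ and has owner at most $c<c'$. By Lemma 7 it lies in $\mathcal L(\tau)$. Symmetrically, $Z(\mu,\tau)\subseteq Z(\sigma,\tau)$. The two subsets are disjoint, because $\mathcal L(\mu)$ and $\mathcal R(\mu)$ are.

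Hence every zone is charged exactly once, at a step where its owner is present. The charges add up to $\Phi(K\cup G)$. At each split we divide the budget so that both sides receive at least what $Y$ uses there. The $W_{\ell+1}$-term of each gap is then at most its bracket in (3). So the total is at most $\Phi(K\cup Y)$, which proves (5).

There are $(m+1)^{O(n)}$ subproblems and budget divisions, and $O((mz)^3)$ triples of fences. We evaluate the levels from $n$ down to $1$, and $F$ in order of increasing $c(\tau)-c(\sigma)$. Backtracking gives the placement. ∎

**Theorem 9.** *Fix any set of speeds and any $\beta\in[0,\pi)$.*

1. *If $\beta\le\arccos\rho$, then on $\beta$-coasts f-RCAP is in P and RCAP is polynomially solvable, with arbitrary deadlines and incompatibilities.*
2. *If $\beta>\arccos\rho$, then on $\beta$-coasts f-RCAP is strongly NP-complete and RCAP is strongly NP-hard. Neither statement needs incompatibilities, and the second needs no deadlines.*

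*Proof.* Part 2 is Theorem 5. For part 1, let $\Omega$ be an integer of polynomial bit length exceeding $z\max_{j,r}d_{jr}/v_n$. Put $h_r(t)=\Omega$ if $t=\infty$ or $t>T_r$. Otherwise let $h_r(t)$ be $q_rt$ rounded down to a multiple of $2^{-s}/z$.

These functions are nondecreasing on the possible response times. They can be evaluated exactly in polynomial time, since finite response times have rational squares. A placement is feasible exactly when $\Phi<\Omega$, and then $\Phi$ is at most $2^{-s}$ below its cost. Now apply Lemma 8. ∎

**Corollary 10.** *For every $\epsilon\in(0,\pi/2]$, RCAP without deadlines or incompatibilities is strongly NP-hard for two speeds within a factor $1+\epsilon$ of each other, on coasts with one bend of angle at most $\epsilon$. It becomes polynomially solvable if the bend is removed or the speeds are made equal.*

*Proof.* Choose a rational $\rho\in[1/(1+\epsilon),1)$ with $\arccos\rho<\epsilon$ and apply Lemma 3 with $\beta=\epsilon$. The two easy cases are $\beta=0$ and $n=1$ in Theorem 9. ∎

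In [1], a water state is a set of operable station-type pairs, and all zones must be served in every state. The tide simplification in Section 5.1 of [1] makes these states nested.

**Corollary 11.** *The dichotomy for f-RCAP holds for any number of nested water states.*

*Proof.* A placement is feasible in all states exactly when it is feasible in the smallest one. Delete from $C$ the pairs that are not operable in that state, and apply Theorem 9. ∎

## 6. Discussion

The critical angle depends only on the two speeds that are closest in ratio, and it shrinks as they approach each other. It is about $41.4^\circ$ for 18 and 24 knots and about $16.6^\circ$ for 23 and 24 knots. For a single speed it jumps to $90^\circ$.

Implication (4) explains this behaviour. Up to the critical angle, a slow vessel that beats its two faster neighbours also beats all vessels of their type beyond them. Above it, one slow vessel can compete with arbitrarily many fast ones, and Lemma 3 encodes a graph in these competitions.

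The results have three limitations. The hardness of feasibility uses deadlines that vary between zones, although the hardness of optimization uses none. Direct routes in Lemma 4 may cross land, whereas those in Lemma 3 stay at sea. Finally, the exponent of the algorithm grows with $n$, so we do not propose it as a practical replacement for the integer program of [1].

## 7. Conclusion

We have shown that the hardness of rescue craft allocation survives in Euclidean coastal instances, and we have determined where it begins. For every fixed set of speeds, and assuming $\mathrm P\ne\mathrm{NP}$, the problem on $\beta$-coasts is polynomially solvable exactly when $\cos\beta\ge\rho$.

### 7.1. Further research

Corollary 11 concerns feasibility only. The complexity of minimizing the expected response time under nested tides remains open below the critical angle. It would also be useful to classify instances with several incident types, and instances in which routes must go around land.
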